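# A Short Proof of the Centring Theorem for the Lancaster Test with Random Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubenstein, Chwialkowski and Gretton (2016) proved that, for a $\beta$-mixing process satisfying the null hypothesis, the kernel Lancaster statistic is asymptotically equivalent to a degenerate $V$-statistic with population centred kernels. This is the result that allows the wild bootstrap to be applied. We derive it from one algebraic identity and one variance bound, both proved from the definitions. No central limit theorem is used, and the squared statistic is never expanded. The argument retains the error rate of the original proof, and it weakens the mixing condition needed for convergence from $\beta(t)=o(t^{-6})$ to $\beta(t)=o(t^{-2/3})$.

## 1 INTRODUCTION

Three random variables can be jointly dependent even when each pair is independent. The kernel test of Sejdinovic et al. (2013), built on the interaction measure of Lancaster (1969), is designed to detect such dependence. When the observations form a time series, the test threshold can no longer be found by permuting them. An alternative is the wild bootstrap of Leucht and Neumann (2013), which applies to degenerate $V$-statistics with a fixed two-argument core. The Lancaster statistic does not have this form, because its kernels are centred at means computed from the whole sample.

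Rubenstein, Chwialkowski and Gretton (2016), henceforth RCG, resolved this difficulty. Their main theorem states that, under the null hypothesis, empirical centring can be replaced by a suitable population centring at a cost that vanishes in probability. Their proof avoids the Hoeffding decompositions used earlier for the Hilbert-Schmidt Independence Criterion (HSIC) by Chwialkowski and Gretton (2014) and Chwialkowski et al. (2014). It expands the statistic into fifteen Gram matrix terms and converts each to an inner product. Twelve terms are discarded using the Hilbert space central limit theorem of Dehling et al. (2015). The other three are centred a second time, after which two more are discarded.

In this paper we compare the two statistics before taking norms. Each is the squared norm of a vector, and the two vectors differ by four terms, each a product of at least two averages with mean zero. The theorem follows once the size of such an average is known, and a variance calculation gives this.

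The ingredients have precedents. The use of population centred feature maps in this problem is taken from RCG. The Lancaster embedding is known to be a third central moment (Sejdinovic et al., 2013; see Liu et al., 2023, for all orders), and our identity is a tensor form of the classical linearisation of sample central moments (Serfling, 1980, Section 2.2). The variance bound is standard. It rests on the bounded case of a covariance inequality of Yoshihara (1976), and a version for mean embeddings appears in Chérief-Abdellatif and Alquier (2022).

We know of no later proof of the three-variable theorem, and the closest arguments concern two variables. Section 4.2 of the arXiv version of Chwialkowski et al. (2014) compares empirically and population centred HSIC vectors before taking norms, using fourth moment estimates. Diz-Castro et al. (2026) also treat HSIC as the squared norm of a vector, and apply a Hilbert space central limit theorem. Our contribution is to show that the three-variable theorem needs only a single comparison of vectors and second moments.

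**OUTLINE:** Section 2 defines the statistics and states the results. Section 3 explains their role in the wild bootstrap, and Section 4 compares the two proofs. Section 5 contains the complete proof. The Supplementary material proves two extensions, which the main argument does not use.

## 2 LANCASTER INTERACTION STATISTIC

### 2.1 KERNEL NOTATION

The observations $S_i=(X_i,Y_i,Z_i)$, $i\ge1$, each have the same law as $S=(X,Y,Z)$. This holds for any stationary process. For a function $f$ with values in a Hilbert space, square brackets denote the sample average:

$$[f]=\frac1n\sum_{i=1}^n f(S_i).$$

Let $k,l,m$ be bounded positive definite kernels on the domains of $X,Y,Z$. As in RCG, their feature maps are taken to be Bochner integrable, which is automatic for bounded continuous kernels on separable metric spaces. Write $\mu_X=\mathbb E\,k(X,\cdot)$, and define $\mu_Y,\mu_Z$ likewise. For $s=(x,y,z)$, put

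$$a(s)=k(x,\cdot)-\mu_X,\qquad b(s)=l(y,\cdot)-\mu_Y,\qquad c(s)=m(z,\cdot)-\mu_Z .$$

We write tensor products by juxtaposition, with the factors always understood to be arranged in the order $X,Y,Z$. For example,

$$[b][ac]=\frac1n\sum_i a(S_i)\otimes[b]\otimes c(S_i).$$

Rearranging tensor factors is an isometry, so the norm of a product is the product of the norms. A statement $O_P(\cdot)$ about a random vector refers to its norm.

If a kernel has feature map $f$, its *population centred* version has feature map $f-\mathbb Ef(S)$, and its *empirically centred* version has feature map $f-[f]$. These are marked by a bar and a tilde respectively, as are their Gram matrices. The Gram matrices of $k,l,m$ are $K,L,M$.

### 2.2 LANCASTER INTERACTION

The Lancaster interaction is the signed measure

$$\mathbb P_{XYZ}-\mathbb P_{XY}\mathbb P_Z-\mathbb P_{XZ}\mathbb P_Y-\mathbb P_X\mathbb P_{YZ}+2\,\mathbb P_X\mathbb P_Y\mathbb P_Z .$$

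It vanishes under the hypothesis

$$\mathcal H_Z:\quad Z\text{ is independent of }(X,Y).$$

This hypothesis concerns a single time point, so $Z_i$ may depend on $(X_j,Y_j)$ for $j\ne i$. The corresponding hypotheses for $X$ and $Y$ are handled by relabelling.

Let $\circ$ be the entrywise product, and let $A_{++}$ be the sum of the entries of $A$. The two quantities compared by RCG are

$$\|\hat\mu_L\|^2=\frac1{n^2}\big(\tilde K\circ\tilde L\circ\tilde M\big)_{++},
\qquad
\|\hat\mu^{(Z)}_{L,2}\|^2=\frac1{n^2}\Big(\overline{\bar K\circ\bar L}\circ\bar M\Big)_{++}.$$

To identify the underlying vectors, set

$$C=\mathbb E\,(ab)(S),\qquad u=ab-C .$$

Multiplying kernels corresponds to tensoring their feature maps, so $u$ is a feature map of $\overline{\bar k\otimes\bar l}$. Moreover, the Gram matrix $A$ of a feature map $f$ satisfies $n^{-2}A_{++}=\|[f]\|^2$. The two quantities are therefore the squared norms of

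$$\hat\mu_L=\big[(a-[a])(b-[b])(c-[c])\big],\qquad \hat\mu^{(Z)}_{L,2}=[uc]. \tag{1}$$

### 2.3 TEMPORAL DEPENDENCE

**Definition 1.** For $t\geq1$, the $\beta$-mixing coefficient of the process is

$$\beta(t)=\frac12\sup_{i}\,\sup\sum_{p,q}\big|\mathbb P(A_p\cap B_q)-\mathbb P(A_p)\mathbb P(B_q)\big|.$$

The inner supremum runs over pairs of finite partitions of the sample space with $A_p\in\sigma(S_1,\dots,S_i)$ and $B_q\in\sigma(S_{i+t},S_{i+t+1},\dots)$. We set $\beta(0)=1$.

Our bounds are expressed through

$$r_n=\Big(\frac1n\sum_{t=0}^{n-1}\beta(t)\Big)^{1/2}.$$

Since $\beta(t)\le1$, we have $r_n\le1$.

### 2.4 MAIN RESULTS

**Theorem 1.** *Under $\mathcal H_Z$,*

$$n\|\hat\mu_L\|^2-n\|\hat\mu^{(Z)}_{L,2}\|^2=O_P(nr_n^3).$$

*In particular, the difference is $O_P(n^{-1/2})$ if $\sum_t\beta(t)<\infty$, and it tends to zero in probability if $\beta(t)=o(t^{-2/3})$.*

Theorem 1 of RCG asserts convergence to zero when $\beta(t)=o(t^{-6})$, and their proof gives the rate $O_P(n^{-1/2})$. Both conclusions are contained in the statement above. Mixing enters our proof only through the following bound.

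**Lemma 1.** *Let $f$ take values in a Hilbert space, with $\|f\|\le R$ and $f(S)$ Bochner integrable with mean zero. Then $\mathbb E\|[f]\|^2\le4R^2r_n^2$, and hence $[f]=O_P(r_n)$.*

The idea of the proof of Theorem 1 is that multiplying out (1) gives

$$\hat\mu_L-\hat\mu^{(Z)}_{L,2}=-[u][c]-[a][bc]-[b][ac]+2[a][b][c]. \tag{2}$$

Under $\mathcal H_Z$, every average on the right has mean zero, as does $[uc]$. So the two vectors have size $O_P(r_n)$ and differ by $O_P(r_n^2)$. The details are in Section 5.

The statistic $\|\hat\mu^{(Z)}_{L,2}\|^2$ equals $n^{-2}\sum_{i,j}h(S_i,S_j)$, a $V$-statistic with core $h=\overline{\bar k\otimes\bar l}\otimes\bar m$. For completeness, we also prove the companion result of RCG on this core (their Theorem 2).

**Theorem 2.** *The core $h$ is bounded and symmetric. It is Lipschitz continuous if $k,l,m$ are. Under $\mathcal H_Z$ it is degenerate: $\mathbb E\,h(S,s)=0$ for every $s$.*

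## 3 THE WILD BOOTSTRAP

The wild bootstrap draws a vector $W=(W_1,\dots,W_n)$ of multipliers, independently of the data, and evaluates

$$\frac1nW^\top HW,\qquad H=\overline{\bar K\circ\bar L}\circ\bar M .$$

RCG obtain control of the Type I error by combining Theorems 1 and 2 with the bootstrap theorem of Leucht and Neumann (2013). We leave that application unchanged. The bootstrap theorem has its own hypotheses on the process, and we do not claim that the test is correctly calibrated under $\beta(t)=o(t^{-2/3})$ alone.

The matrix $H$ involves unknown population means. RCG state their result on quantiles for $H$, while their algorithm uses

$$\hat H=\widetilde{\tilde K\circ\tilde L}\circ\tilde M .$$

Our argument also shows that this substitution is asymptotically negligible.

**Theorem 3.** *For each $n$, let $W$ be independent of the data, with $\mathbb EW_i^2\le1$ for all $i$. Under $\mathcal H_Z$, with respect to the joint law of the data and $W$,*

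$$\frac1nW^\top\hat HW-\frac1nW^\top HW=O_P(nr_n^3).$$

The proof is in Supplementary material A.1.

## 4 DISCUSSION AND FUTURE RESEARCH

The fifteen terms in the proof of RCG are the pairwise inner products of the five vectors in equation (4) below. Working with the vectors themselves removes that expansion. Their second centring, with its further round of estimates, becomes the cancellation of $C[c]$ in passing from (4) to (2).

The central limit theorem was used only to bound the size of averages, and Lemma 1 does this directly. Since every feature is treated as a function of the whole triple $S$, no lemma on the mixing of sub-processes is needed either. The same reasoning covers HSIC and any larger number of variables, as shown in Supplementary material A.2.

The exponent $2/3$ comes from requiring $nr_n^3\to0$, and we do not claim that it is optimal. It allows mixing coefficients that are not summable, which lie outside the scope of the central limit theorem used by RCG. How to calibrate the test for such processes is a separate question.

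## 5 PROOFS

**Proof of Lemma 1.** We first show that every Bochner integrable $f$ with $\|f\|\le R$, centred or not, satisfies

$$\Big|\,\mathbb E\langle f(S_i),f(S_j)\rangle-\|\mathbb Ef(S)\|^2\Big|\le2R^2\beta(|i-j|). \tag{3}$$

This is clear for $i=j$, so let $i<j$. Suppose that $f$ takes finitely many values $v_p$, and put $A_p=\{f(S_i)=v_p\}$ and $B_q=\{f(S_j)=v_q\}$. The left side of (3) is then

$$\Big|\sum_{p,q}\langle v_p,v_q\rangle\big(\mathbb P(A_p\cap B_q)-\mathbb P(A_p)\mathbb P(B_q)\big)\Big|,$$

which is at most $2R^2\beta(j-i)$ by Definition 1. A general $f$ is, almost everywhere for the law of $S$, a limit of finitely valued measurable functions. Projecting these onto the ball of radius $R$ preserves the limit, so (3) follows by bounded convergence.

If $\mathbb Ef(S)=0$, summing (3) gives

$$\mathbb E\|[f]\|^2=\frac1{n^2}\sum_{i,j}\mathbb E\langle f(S_i),f(S_j)\rangle\le\frac{2R^2}{n^2}\cdot2n\sum_{t=0}^{n-1}\beta(t)=4R^2r_n^2 .$$

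Markov's inequality yields $[f]=O_P(r_n)$. $\square$

**Proof of Theorem 1.** Multiply out the three factors in (1) and average. The three terms containing exactly two sample means each give $[a][b][c]$, and the term containing three gives $-[a][b][c]$. Thus

$$\hat\mu_L=[abc]-[ab][c]-[a][bc]-[b][ac]+2[a][b][c]. \tag{4}$$

Substitute $ab=u+C$ in the first two terms. The two copies of $C[c]$ cancel, leaving

$$\hat\mu_L=[uc]+\rho,\qquad \rho=-[u][c]-[a][bc]-[b][ac]+2[a][b][c].$$

The functions $a,b,c,u$ are bounded and have mean zero by construction. Under $\mathcal H_Z$ the same holds for $ac$, $bc$ and $uc$, because each is a bounded function of $(X,Y)$ times the independent, centred factor $c$. By Lemma 1, the averages of all seven functions are $O_P(r_n)$. Since $r_n\le1$, it follows that $\rho=O_P(r_n^2)$. Therefore

$$\Big|\,\|\hat\mu_L\|^2-\|[uc]\|^2\Big|\le2\,\|[uc]\|\,\|\rho\|+\|\rho\|^2=O_P(r_n^3). \tag{5}$$

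As $[uc]=\hat\mu^{(Z)}_{L,2}$, multiplying by $n$ proves the bound.

If $\sum_t\beta(t)<\infty$, then $r_n=O(n^{-1/2})$, so $nr_n^3=O(n^{-1/2})$. If $\beta(t)=o(t^{-2/3})$, then $\sum_{t<n}\beta(t)=o(n^{1/3})$, so $r_n=o(n^{-1/3})$ and $nr_n^3\to0$. $\square$

**Proof of Theorem 2.** This argument is essentially that of RCG. We have $h(s,s')=\langle (uc)(s),(uc)(s')\rangle$, which is symmetric and bounded. Under $\mathcal H_Z$, the function $uc$ has mean zero, which gives degeneracy.

For Lipschitz continuity, regard $k,l,m$ as kernels on the product space, equipped with the sum of the three metrics. Say that a kernel $\kappa$ has constants $(B,D)$ if $|\kappa|\le B$ and $\kappa(\cdot,s')$ is $D$-Lipschitz for every $s'$. With $S'$ an independent copy of $S$,

$$\bar\kappa(s,s')=\kappa(s,s')-\mathbb E\kappa(s,S)-\mathbb E\kappa(S,s')+\mathbb E\kappa(S,S'),$$

so $\bar\kappa$ has constants $(4B,2D)$. A product of kernels with constants $(B,D)$ and $(B',D')$ has constants $(BB',BD'+B'D)$. The core $h$ is obtained from $k,l,m$ by these two operations. It is therefore Lipschitz in its first argument, uniformly in the second, and by symmetry it is jointly Lipschitz. $\square$

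## A SUPPLEMENTARY MATERIAL

### A.1 EMPIRICAL CENTRING IN THE BOOTSTRAP

**Proof of Theorem 3.** Write $[f]_W=n^{-1}\sum_iW_if(S_i)$. Since $W$ is independent of the data,

$$\mathbb E\|[f]_W\|^2=\frac1{n^2}\sum_{i,j}\mathbb E(W_iW_j)\,\mathbb E\langle f(S_i),f(S_j)\rangle .$$

We have $|\mathbb E(W_iW_j)|\le1$, so (3) gives $[f]_W=O_P(r_n)$ for every $f$ as in Lemma 1. Also $[1]_W=O_P(1)$.

The matrix $H$ is the Gram matrix of $uc$. Subtracting from $(a-[a])(b-[b])$ its sample average $[ab]-[a][b]$ shows that $\hat H$ is the Gram matrix of

$$g=\big(u-[a]b-[b]a+e\big)\big(c-[c]\big),\qquad e=2[a][b]-[u]=O_P(r_n).$$

The two quadratic forms in the theorem are thus $n\|[g]_W\|^2$ and $n\|[uc]_W\|^2$. Multiplying out gives

$$[g]_W-[uc]_W=-[a][bc]_W-[b][ac]_W+e[c]_W-\big([u]_W-[a][b]_W-[b][a]_W+e[1]_W\big)[c].$$

Every term on the right has at least two factors that are $O_P(r_n)$, and any remaining factor is $O_P(1)$. The difference is therefore $O_P(r_n^2)$, while $[uc]_W=O_P(r_n)$. We conclude as in (5). $\square$

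### A.2 HSIC AND MORE THAN THREE VARIABLES

Fix $d\ge1$ and let $S=(X^1,\dots,X^d,Z)$. Let $a_1,\dots,a_d,c$ be the population centred feature maps of bounded kernels on the coordinates, as in Section 2.1. For $J\subseteq I=\{1,\dots,d\}$, put $a_J=\prod_{j\in J}a_j$, with $a_\emptyset=1$, and $u_J=a_J-\mathbb Ea_J(S)$.

**Theorem 4.** *If $Z$ is independent of $(X^1,\dots,X^d)$, then*

$$n\Big\|\big[(a_1-[a_1])\cdots(a_d-[a_d])(c-[c])\big]\Big\|^2-n\big\|[u_Ic]\big\|^2=O_P(nr_n^3).$$

**Proof.** The functions $a_j$, $u_J$, $c$ and $u_Jc$ are bounded and have mean zero. Since $c-[c]$ has sample average zero, Lemma 1 gives

$$\big[a_J(c-[c])\big]=[u_Jc]-[u_J][c]=[u_Jc]+O_P(r_n^2)=O_P(r_n).$$

The first vector in the theorem equals

$$\sum_{J\subseteq I}\big[a_J(c-[c])\big]\prod_{j\in I\setminus J}\big(-[a_j]\big).$$

The term with $J=I$ is $[u_Ic]+O_P(r_n^2)$. Every other term contains a further factor $[a_j]$, and so is $O_P(r_n^2)$. We conclude as in (5). $\square$

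The case $d=2$ is Theorem 1. The case $d=1$ contains the HSIC result of RCG (their Theorem 5), because its hypothesis $\sum_t\beta(t)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$ implies $\sum_t\beta(t)<\infty$.
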